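# Block Biases under Triggered Adoption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2025) conducts HonestDiD sensitivity analysis under staggered adoption by restricting each cohort's block bias, its violation of parallel trends relative to the units still untreated when it adopts. This paper asks whether a model of adoption can make that restriction true, and with what sensitivity parameter. I study units that adopt in response to a mean-reverting latent index, with unit-specific thresholds of arbitrary distribution. Each cohort is drawn from the survivors of all earlier decisions. Even so, no post-treatment change in its block bias exceeds the last pre-treatment change in magnitude. The relative magnitudes restriction therefore holds at $\bar M=1$, and using the last change as the benchmark gives the sharp identified set. The result is specific to block biases. Against any other fixed weighting of later cohorts, including the never-treated group alone, no finite $\bar M$ suffices.

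## 1. Introduction

Difference-in-differences (DiD) estimates are biased when adoption responds to recent shocks to the outcome. Rambachan and Roth (2023) allow for such failures of parallel trends (PT). Their Relative Magnitudes (RM) restriction bounds each post-treatment change in the PT violation by $\bar M$ times the largest pre-treatment change. The value $\bar M=1$ is a customary reference point.

For staggered adoption, Liu (2025) imposes RM on each cohort's *block bias*. This compares the cohort with its *initial control group*, the units still untreated when it adopts. The motivation is that the two groups stay fixed over time. That makes the restriction interpretable, but it does not say when the restriction is true. The never-treated group is also fixed, so it does not say which comparison to use either.

I answer both questions in a model of triggered adoption. At each decision date, an untreated unit adopts with a probability that is monotone in a latent index. Threshold, probit, logit and proportional hazard rules are allowed, and the rule may change across dates. The index contains a unit effect of arbitrary distribution and shocks that also move the outcome.

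The case of one decision date is classical. Selection on a stationary Gaussian shock produces a dip that is symmetric around the decision date (Ashenfelter and Card, 1985; Heckman and Robb, 1985; Chabé-Ferret, 2015). With several dates this symmetry fails, because a cohort and its controls have both survived earlier rounds of selection.

The main result is that survival works in a known direction. A block bias puts a weight of one sign on the index at the cohort's own decision date, weights of the opposite sign on all earlier dates, and no weight on later dates. These forces add up in the last pre-treatment change and partly cancel afterward. This gives RM at $\bar M=1$, with the last change as the benchmark. I show that the resulting bounds on average effects are sharp. I also show that no other fixed comparison with later cohorts has this property, and that aggregation across cohorts can destroy it.

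The closest recent work is Ghanem, Sant'Anna and Wüthrich (2026). They characterize when PT holds for all selection rules based on given unobservables, and they benchmark the bias through deviations from a martingale condition. Marx, Tamer and Tang (2024) show that learning and optimal stopping can violate PT, and they give bounds under monotone selection. Wang and Xu (2026) obtain point estimates under dynamic selection by using long pre-treatment histories. They and Ishimaru (2026) also note that later adoption selects the remaining controls. Here the index is unobserved and two pre-treatment periods suffice. I know of no earlier derivation of a value of $\bar M$ from a model with repeated adoption decisions.

Section 2 defines the objects and gives a distribution-free example. Section 3 characterizes block biases under persistent shocks. Section 4 derives the restriction and the identified set. Section 5 treats other comparisons, and Section 6 concludes. Appendix A contains the proofs.

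## 2. Block bias and a permanent–transitory example

### 2.1 Setup

I work with population moments and omit the unit subscript. Periods are $t=1,\dots,T$, and adoption dates are $3\le t_1<\dots<t_G\le T$. The *decision date* of cohort $g$ is $u_g=t_g-1$.

A unit's cohort is $K\in\{1,\dots,G,\infty\}$, with $t_\infty=\infty$ for the never treated. All shares $p_k=\mathbb P(K=k)$ are positive, and $w_g=\mathbb P(K=g\mid K\ge g)$. The observed outcome $Y_t$ equals the untreated outcome $Y_t(\infty)$ for $t<t_K$, and both are integrable. The treatment effects are
$$\tau_{g,s}=\mathbb E[Y_{u_g+s}-Y_{u_g+s}(\infty)\mid K=g],\qquad s\ge1 .$$

Write $\nabla Y_t=Y_t-Y_{t-1}$. For a random variable $W$, let
$$\mathsf D_gW=\mathbb E[W\mid K=g]-\mathbb E[W\mid K>g].$$
Liu's block bias and its one-period change are
$$\Delta_{g,s}=\mathsf D_g\bigl(Y_{u_g+s}(\infty)-Y_{u_g}(\infty)\bigr),\qquad d_{g,s}=\mathsf D_g\nabla Y_{u_g+s}(\infty).$$
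The changes are the same for the imputation and Callaway–Sant'Anna versions of the block bias. They are observed for $s\le0$. The cohort RM restriction is
$$|d_{g,s}|\le\bar M\max_{r\le0}|d_{g,r}|\qquad\text{for all }g\text{ and }s\ge1. \tag{1}$$

Let $Z_g$ be a latent index at date $u_g$.

**Assumption 1 (Triggered adoption).** Given the latent variables of the model, a unit with $K\ge g$ has $K=g$ with probability $h_g(Z_g)$. Each $h_g:\mathbb R\to[0,1]$ is monotone, and each $S_g=1-h_g$ is log-concave.

The *direction* $\sigma_g$ is $1$ if $h_g$ is nondecreasing and $-1$ if it is nonincreasing. Either value may be used for a constant hazard. The assumption covers $\mathbf 1\{y>0\}$, $\Phi(y)$, $e^y/(1+e^y)$ and $1-\exp(-e^y)$, where $y$ is any date-specific affine function of the index.

### 2.2 Permanent and transitory shocks

Consider the model
$$Y_t(\infty)=\alpha+\phi_t+\sum_{r\le t}\pi_r+\varepsilon_t,\qquad Z_g=\eta+\sum_{r\le u_g}\pi_r+\varepsilon_{u_g}. \tag{2}$$
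The $\phi_t$ are constants. The latent variables are the pair $(\alpha,\eta)$, the permanent shocks $\pi_t$ and the transitory shocks $\varepsilon_t$. They are mutually independent. The shocks may have any integrable distributions, and these may vary over time.

**Proposition 1 (Permanent–transitory model).** Under Assumption 1 and (2),
$$-\sigma_gd_{g,0}\le\sigma_gd_{g,1}\le0,\qquad d_{g,s}=0\ \text{ for }s\ge2.$$
Hence (1) holds with $\bar M=1$.

To see why, take $\sigma_g=1$ and $u=u_g$. Then
$$d_{g,0}=\mathsf D_g\pi_u+\mathsf D_g\varepsilon_u-\mathsf D_g\varepsilon_{u-1},\qquad d_{g,1}=-\mathsf D_g\varepsilon_u .$$
Adopters have high current shocks, so the first two terms of $d_{g,0}$ are nonnegative. Adopters also tend to have a high permanent index. To have stayed untreated one period earlier, they needed a low transitory shock at that date. Thus $\mathsf D_g\varepsilon_{u-1}\le0$, and survival steepens the last pre-treatment change.

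Log-concavity cannot be dropped. Appendix A.1 gives monotone hazards without it for which (1) fails at $\bar M=1$.

## 3. Block bias under persistent shocks

### 3.1 Model

I now allow shocks that fade gradually, at the price of assuming that they are Gaussian. The latent variables are $(\eta,X,V)$, with $X=(X_1,\dots,X_G)$ and $V=(V_1,\dots,V_T)$.

**Assumption 2 (Index).** $Z_g=\eta+X_g$. The vector $(X,V)$ is centered Gaussian and independent of $\eta$, whose distribution is arbitrary. The covariance $\Gamma$ of $X$ is nonsingular, and $Q=\Gamma^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums.

The condition on $Q$ says that the regression of each $X_g$ on the others has nonnegative coefficients whose sum is at most one.

**Assumption 3 (Outcome).** $Y_t(\infty)=R_t+t\,b(\eta)+V_t$. The function $b$ is nondecreasing, $b(\eta)$ is integrable, and $\mathbb E[\nabla R_t\mid K]$ does not depend on $K$.

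The term $R_t$ collects everything that satisfies PT, including unit effects, time effects and non-Gaussian noise. The term $t\,b(\eta)$ allows unit-specific trends that are ordered like the permanent part of the index. One may take $b=0$.

Let $m_{t,g}=\operatorname{Cov}(\nabla V_t,X_g)$, and fix $\bar M\ge1$.

**Assumption 4 (Mean reversion).** For every $g$,
$$\bar M\,m_{u_g,g}\ \ge\ -m_{u_g+1,g}\ \ge\ -m_{u_g+2,g}\ \ge\dots\ge\ -m_{T,g}\ \ge\ 0 .$$

A high index thus goes with a rise in the outcome, followed by a decline that slows down. The first decline is at most $\bar M$ times the rise. The assumption concerns the whole population and makes no reference to adoption. In a standard family of models it holds with $\bar M=1$.

**Lemma 1 (Autoregressive components).** Let $A^1,\dots,A^q$ be independent, centered, stationary Gaussian AR(1) processes, independent of $\eta$, with unit variances and coefficients $\rho_j\in[0,1)$. Let
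$$X_g=\sum_jx_jA^j_{u_g},\qquad V_t=\sum_jv_jA^j_t,\qquad x_jv_j\ge0,\quad x\ne0 .$$
Then the conditions on $(X,V)$ in Assumption 2 hold, and Assumption 4 holds with $\bar M=1$.

I call these models the *autoregressive family*. It includes fixed effects plus AR(1) shocks plus measurement error. It also allows the index to contain private information that is absent from the outcome.

### 3.2 The selection weights

Define the *selection weights* of cohort $g$ by $\lambda^g=Q\,\mathsf D_gX$. Gaussian regression gives $\mathbb E[\nabla V_t\mid\eta,X,K]=\sum_km_{t,k}(QX)_k$. Under Assumptions 1–3, therefore,
$$d_{g,s}=\mathsf D_gb(\eta)+\sum_k m_{u_g+s,k}\,\lambda^g_k . \tag{3}$$

**Proposition 2 (Selection weights).** Suppose that Assumptions 1 and 2 hold.

(a) The weights satisfy
$$\sigma_g\lambda^g_k\le0\ \ (k<g),\qquad \sigma_g\lambda^g_g\ge0,\qquad \lambda^g_k=0\ \ (k>g).$$
The middle inequality is strict unless $h_g$ is constant. Also, $\sigma_g\mathsf D_gb(\eta)\ge0$ for every $b$ as in Assumption 3.

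(b) For fixed $\Gamma$ and $g$, every vector with these signs is a limit of $\lambda^g$ along some sequence of hazards and distributions of $\eta$.

(c) If $\eta$ is constant or has a log-concave density, then $\sigma_g\sum_k\lambda^g_k\ge0$.

The proof identifies $\lambda^g$ as the gradient of the log odds of adoption at decision $g$ with respect to the mean path of the index. Shifting the index toward adoption at an earlier date removes the units most prone to adopt. This is the frailty selection of Vaupel, Manton and Stallard (1979), and total positivity extends it to an index that moves over time. Part (b) shows that the signs are all that can be said in general.

## 4. Cohort restrictions and the identified set

### 4.1 The RM restriction

**Proposition 3 (The last change is a benchmark).**

(a) Under Assumptions 1–4, $\sigma_gd_{g,0}\ge0$ and
$$-\bar M\,\sigma_gd_{g,0}\ \le\ \sigma_gd_{g,s}\ \le\ \sigma_gd_{g,0}\qquad\text{for all }g\text{ and }s\ge1. \tag{4}$$
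In particular (1) holds. In the autoregressive family, $|d_{g,s}|\le|d_{g,0}|$ for every cohort and every $s\ge1$.

(b) Conversely, suppose that the adoption dates are consecutive and end at $T$. Fix the law of $(X,V)$ under Assumptions 2 and 3, with $b=0$. If (4) holds for every distribution of $\eta$ and all hazards in Assumption 1, then Assumption 4 holds, except possibly for its final inequality.

The constant one cannot be lowered in the autoregressive family. With $b=0$, the first cohort has $d_{1,1}=-d_{1,0}$, and its last pre-treatment change is its largest.

Proposition 3 also shows when a larger value is needed. Let $A$ be a stationary Gaussian AR(1) process with unit variance and coefficient $\rho$. Set $X_g=A_{u_g}$ and $V_t=A_t-\vartheta A_{t-1}$, where $0\le\vartheta\le\rho<1$. The index then averages past shocks, since $X_g=\sum_{j\ge0}\vartheta^jV_{u_g-j}$. Direct calculation gives
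$$\frac{m_{u_g+s,g}}{1-\rho}=\begin{cases}\rho^{-s}(1-\vartheta\rho),&s\le0,\\ -(1+\vartheta),&s=1,\\ -\rho^{s-2}(\rho-\vartheta),&s\ge2.\end{cases}$$
Thus (1) holds with
$$\bar M=\frac{1+\vartheta}{1-\vartheta\rho}.$$
By (3), the first cohort attains this value when $b=0$ and $h_1$ is not constant. Adoption that responds to current conditions gives $\bar M=1$, while adoption that responds to a smoothed history can require more.

### 4.2 The identified set

Consider a target $\theta=\sum_{g,s}\ell_{g,s}\tau_{g,s}$ with $\ell_{g,s}\ge0$. Let $n_t=\mathbb E[\nabla Y_t\mid t_K>t]$ be the mean change among units not yet treated.

The identity $\mathbb E[W\mid K\ge k]=\mathbb E[W\mid K>k]+w_k\mathsf D_kW$ telescopes over $k$. Applied to $W=\nabla Y_t(\infty)$, it gives Liu's bias decomposition in first differences:
$$\tau_{g,s}=\sum_{t=t_g}^{u_g+s}\Bigl(\mathbb E[\nabla Y_t\mid K=g]-n_t-d_{g,t-u_g}-\sum_{k>g:\ t_k\le t}w_k\,d_{k,t-u_k}\Bigr). \tag{5}$$
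Hence
$$\theta=\theta^0-\sum_g\sum_{s\ge1}\kappa_{g,s}d_{g,s},$$
where $\theta^0$ is the identified value obtained by setting all post-treatment changes to zero. The coefficients $\kappa_{g,s}$ are nonnegative, with totals
$$\kappa_g=\sum_{s}\kappa_{g,s}=\sum_ss\,\ell_{g,s}+w_g\sum_{k<g}\sum_s\ell_{k,s}\,(u_k+s-u_g)_+ .$$

**Proposition 4 (Sharp bounds).** Under Assumptions 1–4 with $\bar M=1$,
$$|\theta-\theta^0|\le\sum_g\kappa_g|d_{g,0}| . \tag{6}$$
Conversely, take any distribution of $(K,Y_1,\dots,Y_T)$ as in Section 2.1 with $d_{g,0}\ne0$ for all $g$. Every interior point of the interval (6) is the value of $\theta$ in a model that satisfies these assumptions and generates that distribution.

Liu's identified set at $\bar M=1$ is (6) with $\max_{r\le0}|d_{g,r}|$ in place of $|d_{g,0}|$. It is therefore valid under the model. It is sharp, up to its endpoints, when each cohort's last pre-treatment change is its largest. Sharpness here refers to Assumptions 1–4, and the narrower autoregressive family can imply more.

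The fixed benchmark also simplifies implementation. Restriction (1) is a union of polyhedra whose number grows exponentially with $G$, and Liu omits it in an application with nine cohorts for that reason. Given the directions, (4) is a single polyhedron, so the Rambachan–Roth procedures need one test inversion.

Liu also leaves RM with covariates open, because a maximum does not commute with averaging. Suppose that the assumptions hold conditionally on baseline covariates, with $\bar M$ and the directions not depending on them. The linear inequalities (4) then survive averaging with any nonnegative weights. They therefore hold for Liu's averaged and transported block biases.

### 4.3 Symmetric differences and linear extrapolation

**Proposition 5 (Autoregressive family).** Suppose that Assumptions 1–3 hold in the autoregressive family.

(a) $\sigma_g\Delta_{g,s}\ge\sigma_g\Delta_{g,-s}$ for every $s\ge1$ at which both are defined.

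(b) If $b=0$, and $\eta$ is constant or has a log-concave density, then $-\sigma_gd_{g,0}\le\sigma_gd_{g,s}\le0$ for all $s\ge1$.

Under staggered adoption, the classical symmetry of the dip thus becomes an inequality. Under (b), the DiD comparisons with the initial control group that use base periods $u_g$ and $u_g-1$ bracket $\tau_{g,1}$.

Part (b) also bears on Liu's Second Differences restriction. Its identified set is centered at the linear extrapolation $\theta^{\mathrm{SD}}=\theta^0-\sum_g\kappa_gd_{g,0}$. If (b) applies and all cohorts share a direction $\sigma$, then
$$\sigma(\theta-\theta^{\mathrm{SD}})=\sum_{g,s}\kappa_{g,s}\,\sigma(d_{g,0}-d_{g,s})\ \ge\ 2\sigma(\theta-\theta^0)\ \ge\ 0 .$$
In this case, extrapolating the pre-trend at least doubles the bias.

## 5. Other comparison groups and aggregate inference

A fixed comparison group for cohort $g$ is described by weights $\omega_k\ge0$ that sum to one over $k\in\{g+1,\dots,G,\infty\}$. Its mean path is $\sum_k\omega_k\mathbb E[Y_t(\infty)\mid K=k]$. The initial control group has $\omega_k\propto p_k$. Other choices include the never-treated units and the units that stay untreated throughout an event window.

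**Proposition 6 (Only the initial control group works).** Fix the adoption dates and the shares $p_k$.

(a) Suppose that $\omega$ is not proportional to $(p_k)_{k>g}$. Then there is a model in the autoregressive family, satisfying Assumptions 1–3 with these shares, in which the gap between cohort $g$ and this comparison group is constant before treatment and not constant afterward. RM for this comparison fails for every finite $\bar M$.

(b) Suppose that $G\ge2$. Consider the not-yet-treated Callaway–Sant'Anna (2021) coefficients with base period $u_g$, averaged by cohort size at each relative period. There is a model of the same kind in which RM for the averaged bias path requires
$$\bar M\ \ge\ \frac{p_2\,(p_1+\dots+p_G)}{p_1\,(p_1+p_2)} .$$

In both models the block biases satisfy (1) with $\bar M=1$. Membership in the initial control group is settled by the cohort's own decision date. Any other weighting depends on later decisions, and so can select on shocks that leave no trace in the pre-treatment data.

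The bound in (b) can be arbitrarily large. With the cohort sizes 100, 223 and 584 of Liu's minimum-wage application, it equals 6.26.

## 6. Conclusion

Triggered adoption justifies both the initial control group and the value $\bar M=1$. It also suggests benchmarking each cohort by its last pre-treatment change, which gives sharp bounds and a linear restriction.

The results concern identification, and they rely on the stated assumptions. These exclude selection on a foreseen transitory shock and unit trends that run against the index. Outside the permanent–transitory model, the shocks shared by the index and the outcome are Gaussian. I have not determined whether the conclusion extends from the autoregressive family to every stationary Gaussian process with a convex, decreasing autocovariance.

## Appendix A. Proofs and derivations

### A.1 Proof of Proposition 1

Let $u=u_g$. The events $\{K=g\}$ and $\{K>g\}$ are independent of the shocks dated after $u$. This gives the expressions for $d_{g,0}$ and $d_{g,1}$ in Section 2.2, and $d_{g,s}=0$ for $s\ge2$. It remains to sign the three terms.

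For any integrable function $W$ of the latent variables,
$$\sigma_g\mathsf D_gW=\frac{\operatorname{Cov}(W,\ \sigma_gh_g(Z_g)\mid K\ge g)}{w_g(1-w_g)},$$
and $\sigma_gh_g$ is nondecreasing. Put $N=\eta+\sum_{r<u}\pi_r$, so that $Z_g=N+\pi_u+\varepsilon_u$. Given $K\ge g$, the three objects $\pi_u$, $\varepsilon_u$ and $(N,\varepsilon_{u-1})$ are independent. Two nondecreasing functions of one random variable have nonnegative covariance. Hence $\sigma_g\mathsf D_g\pi_u\ge0$ and $\sigma_g\mathsf D_g\varepsilon_u\ge0$.

If $u-1$ is not a decision date, then $\mathsf D_g\varepsilon_{u-1}=0$. Otherwise let $S=S_{g-1}$, and let $F$ be the law of $\varepsilon_{u-1}$. Given $K\ge g$ and $N=n$, the law of $\varepsilon_{u-1}$ is proportional to $S(n+e)F(de)$. For $n<n'$ and $e<e'$, log-concavity gives
$$S(n+e)S(n'+e')\le S(n+e')S(n'+e).$$
These laws thus decrease with $n$ in the likelihood ratio order, so their mean is nonincreasing in $n$. The function $\mathbb E[\sigma_gh_g(n+\pi_u+\varepsilon_u)]$ is nondecreasing in $n$. Conditioning on $N$ therefore gives $\sigma_g\mathsf D_g\varepsilon_{u-1}\le0$. ∎

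*Failure without log-concavity.* Take decision dates $u-1$ and $u$, no permanent shocks, and standard normal $\varepsilon_t$. Let $\eta$ equal $0$ or $L$ with equal probability. Let $h_1(z)=\frac12\mathbf 1\{z>0\}$ and $h_2(z)=\mathbf 1\{z>0\}$, and put $c=(2\pi)^{-1/2}$.

Units with $\eta=0$ survive the first decision with probability $3/4$, and their mean $\varepsilon_{u-1}$ is then $-2c/3$. As $L\to\infty$, they form $3/7$ of cohort 2 and all of its controls. Thus $\mathsf D_2\varepsilon_{u-1}\to8c/21$ and $\mathsf D_2\varepsilon_u\to60c/21$. The nonzero pre-treatment changes tend to $8c/21$ and $52c/21$, while $d_{2,1}\to-60c/21$.

### A.2 Proof of Lemma 1

We have $\operatorname{Cov}(V_t,X_g)=\gamma(|t-u_g|)$, where $\gamma(h)=\sum_jx_jv_j\rho_j^h$ is convex and nonincreasing. Hence
$$m_{u_g,g}=\gamma(0)-\gamma(1),\qquad -m_{u_g+s,g}=\gamma(s-1)-\gamma(s)\quad(s\ge1).$$
This gives Assumption 4 with $\bar M=1$.

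The matrix $\Gamma$ is a nonzero nonnegative combination of AR(1) covariance matrices, so it is positive definite. The remaining argument is a finite form of the standard fact that the reciprocal of a Stieltjes function is a complete Bernstein function (Schilling, Song and Vondraček, 2012).

Call a positive definite matrix a *potential* if its inverse has nonpositive off-diagonal entries and nonnegative row sums. Nonsingular limits of potentials are potentials. So are principal submatrices. Indeed, deleting index $i$ changes an inverse $Q$ with row sums $r_k$ into the matrix with entries $Q_{kl}-Q_{ki}Q_{il}/Q_{ii}$. Its off-diagonal entries are nonpositive, and its row sums are $r_k-Q_{ki}r_i/Q_{ii}\ge0$.

By taking limits and merging components, assume that the $\rho_j$ are distinct and positive and that every $x_j\ne0$. Let $\mathbf L$ be the Laplacian of the cycle with $n$ vertices. For $\rho\in(0,1)$ and $y(\rho)=(1-\rho)^2/\rho$, the entry of $(y(\rho)I+\mathbf L)^{-1}$ at distance $h$ is
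$$\frac{\rho}{1-\rho^2}\cdot\frac{\rho^h+\rho^{n-h}}{1-\rho^n}.$$
In particular, $(yI+\mathbf L)^{-1}$ has positive entries for every $y>0$. Also, as $n\to\infty$, $\Gamma$ is a limit of principal submatrices of $f(\mathbf L)$, where
$$f(y)=\sum_{j=1}^q\frac{x_j^2(1-\rho_j^2)/\rho_j}{y(\rho_j)+y}.$$

The function $f$ has negative derivative away from its $q$ poles, which are negative. It therefore has one simple zero $-\xi_i<0$ between each pair of consecutive poles. Its numerator has degree $q-1$, so these are all its zeros. Partial fractions give
$$\frac1{f(y)}=c_1y+c_0-\sum_{i=1}^{q-1}\frac{C_i}{\xi_i+y},\qquad c_1>0,\quad C_i=-\frac1{f'(-\xi_i)}>0 .$$
Thus $f(\mathbf L)^{-1}$ has nonpositive off-diagonal entries. Its row sums equal $1/f(0)>0$, because $\mathbf L\mathbf 1=0$. So $f(\mathbf L)$ is a potential, and hence so is $\Gamma$. ∎

### A.3 Proof of Proposition 2

A nonnegative function on a product of totally ordered sets is MTP$_2$ if $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$ for all $x,y$. I use four standard facts (see Karlin and Rinott, 1980):

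1. Products of MTP$_2$ functions are MTP$_2$, and so is any nonnegative function of one coordinate.
2. A smooth positive function is MTP$_2$ if its logarithm has nonnegative mixed second derivatives.
3. If $S$ is log-concave, then $S(z-\epsilon)$ is MTP$_2$ in $(z,\epsilon)$.
4. Integrating out coordinates against a product of $\sigma$-finite measures preserves MTP$_2$.

(a) If $\sigma_g=1$, put $H_1=h_g$, $\mathcal A_1=\{K=g\}$ and $\mathcal A_0=\{K>g\}$. If $\sigma_g=-1$, put $H_1=1-h_g$ and interchange the two events. Let $H_0=1-H_1$. In both cases $H_1$ is nondecreasing, so $H_j(z)$ is MTP$_2$ in $(j,z)$. Moreover,
$$\sigma_g\mathsf D_gW=\mathbb E[W\mid\mathcal A_1]-\mathbb E[W\mid\mathcal A_0].$$

For $\mu\in\mathbb R^G$, define
$$P_j(\mu)=\mathbb E\Bigl[H_j(Z_g+\mu_g)\prod_{k<g}S_k(Z_k+\mu_k)\Bigr].$$
This is the probability of $\mathcal A_j$ when $X$ has mean $\mu$. It is smooth in $\mu$, and it is positive because $P_j(0)>0$. Differentiating the Gaussian density gives $\operatorname{grad}\log P_j(0)=Q\,\mathbb E[X\mid\mathcal A_j]$. Therefore
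$$\sigma_g\lambda^g=\operatorname{grad}\log(P_1/P_0)(0). \tag{A.1}$$

*Later dates.* For $k>g$, neither probability depends on $\mu_k$. Thus $\lambda^g_k=0$.

*The cohort's own date.* The sum $P_0+P_1$ does not depend on $\mu_g$, and $P_1$ is nondecreasing in $\mu_g$. Thus $\sigma_g\lambda^g_g\ge0$. Given $(\eta,X_1,\dots,X_{g-1})$, the variable $X_g$ is normal with positive variance. The Gaussian convolution of a bounded, nonconstant, nondecreasing function has a strictly positive derivative. This gives strictness.

*Earlier dates.* Fix $k<g$. Let $\varphi$ be the density of $X$, and let $\iota_k$ be the $k$th unit vector. Define
$$\Psi(\eta,z,\epsilon,j)=\varphi(z-\eta\mathbf 1)\;S_k(z_k-\epsilon)\;H_j(z_g)\prod_{l<g,\ l\ne k}S_l(z_l).$$
The logarithm of the first factor has mixed derivative $-Q_{il}\ge0$ in $(z_i,z_l)$, and mixed derivative $(Q\mathbf 1)_i\ge0$ in $(z_i,\eta)$. By facts 1–3, $\Psi$ is MTP$_2$.

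Integrate $z$ against Lebesgue measure and $\eta$ against its own law. The result is $P_j(-\epsilon\iota_k)$, which is MTP$_2$ in $(\epsilon,j)$ by fact 4. Hence $(P_1/P_0)(-\epsilon\iota_k)$ is nondecreasing in $\epsilon$. By (A.1), $\sigma_g\lambda^g_k\le0$.

*The unit effect.* The same facts show that
$$\psi_j(y)=\int\varphi(z-y\mathbf 1)\,H_j(z_g)\prod_{l<g}S_l(z_l)\,dz$$
is MTP$_2$ in $(y,j)$. Since $\psi_j(\eta)=\mathbb P(\mathcal A_j\mid\eta)$, the law of $\eta$ given $\mathcal A_1$ dominates its law given $\mathcal A_0$ in the likelihood ratio order. Hence $\sigma_g\mathsf D_gb(\eta)\ge0$.

(b) By reflecting the index, take $\sigma_g=1$. It suffices to approximate a vector $\lambda$ with $\lambda_g=a>0$, $\lambda_k=-\nu_k<0$ for $k<g$, and zeros afterward. Let $\eta$ equal $L$ or $-L'$ with equal probability, and set
$$S_k(z)=e^{-\nu_kz_+}\ \ (k<g),\qquad h_g(z)=\min\{1,e^{a(z-2L)}\},\qquad h_k=\tfrac12\ \ (k>g).$$
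These hazards satisfy Assumption 1 and give positive shares.

First let $L'\to\infty$. Units of the low type then have $K>g$ with probability tending to one. The limiting density of $X$ given $K=g$ is proportional to
$$\varphi(x)\exp\Bigl(a\min\{x_g,L\}-\sum_{k<g}\nu_k\max\{x_k,-L\}\Bigr).$$
As $L\to\infty$, this expression increases to $\varphi(x)e^{\lambda'x}$. By dominated convergence, $\mathbb E[X\mid K=g]\to\Gamma\lambda$.

Meanwhile $\mathbb P(K>g\mid\eta=L)$ tends to zero if $g\ge2$ and to one if $g=1$. In either case $\mathbb E[X\mid K>g]\to0$. Hence $\lambda^g\to\lambda$ along a diagonal sequence.

(c) If $\eta$ has a log-concave density $f$, then $P_j(\epsilon\mathbf 1)=\int f(y-\epsilon)\psi_j(y)\,dy$. If $\eta$ is constant, then $P_j(\epsilon\mathbf 1)=\psi_j(\eta+\epsilon)$. Both expressions are MTP$_2$ in $(\epsilon,j)$. Now apply (A.1) in the direction $\mathbf 1$. ∎

### A.4 Proof of Proposition 3

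(a) Fix $g$ and let $u=u_g$. Put
$$a=\sigma_g\lambda^g_g,\qquad \nu_k=-\sigma_g\lambda^g_k\ \ (k<g),\qquad \beta=\sigma_g\mathsf D_gb(\eta).$$
All of these are nonnegative by Proposition 2. Equation (3) becomes
$$\sigma_gd_{g,s}=B_s+a\,m_{u+s,g},\qquad B_s=\beta+\sum_{k<g}\nu_k\,(-m_{u+s,k}). \tag{A.2}$$

For $k<g$ we have $u\ge u_k+1$. Assumption 4 therefore gives $0\le B_s\le B_0$ for $s\ge0$. It also gives $m_{u,g}\ge0$, and $-\bar Mm_{u,g}\le m_{u+s,g}\le0$ for $s\ge1$. Hence, for $s\ge1$,
$$-\bar M\,(B_0+a\,m_{u,g})\ \le\ -\bar M a\,m_{u,g}\ \le\ \sigma_gd_{g,s}\ \le\ B_0\ \le\ B_0+a\,m_{u,g}.$$
Since $B_0+a\,m_{u,g}=\sigma_gd_{g,0}$, this is (4). The last claim follows from Lemma 1.

(b) Use Proposition 2(b) with $\sigma_g=1$, and pass to the limit in (3) and (4) at $s=1$. With $\lambda^g\to\iota_g$, the lower bound gives $\bar Mm_{u_g,g}\ge-m_{u_g+1,g}$. With $\lambda^g\to-\iota_k$ for $k<g$, the upper bound gives $-m_{u_g,k}\ge-m_{u_g+1,k}$. As $g$ runs from $k+1$ to $G$, the date $u_g$ runs from $u_k+1$ to $T-1$. This yields all the intermediate inequalities of Assumption 4. ∎

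### A.5 Proof of Proposition 4

The bound (6) follows from (4) and (5). For the converse, write $d^*_{g,s}$, $s\le0$, for the observed changes. Fix numbers $y_g$ with $|y_g|<|d^*_{g,0}|$. It suffices to construct a model with $d_{g,s}=y_g$ for all $s\ge1$, because the values $\theta^0-\sum_g\kappa_gy_g$ fill the interior of (6).

*Step 1: a family of adoption rules.* Take $\Gamma=I$, and let $\eta=\pm1$ with equal probability. Put $b(\eta)=b_0\eta$ and $\sigma_g=\operatorname{sign}d^*_{g,0}$. For $\zeta_g\in[0,1]$, let
$$h_g(z)=\Phi(c_g+\sigma_g\zeta_gz).$$
Choose the intercepts successively so that $\mathbb P(K=g\mid K\ge g)$ equals the observed $w_g$. This probability is continuous in all parameters and increases strictly from zero to one in $c_g$. So $c_g$ is unique and continuous in $(\zeta_1,\dots,\zeta_g)$. The quantities $\lambda^g$ and $\mathsf D_g\eta$ are then continuous as well, and they vanish at $\zeta_g=0$.

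Given $K\ge g$, both values of $\eta$ have positive probability, and $X_g$ is independent of $\eta$. Hence $\sigma_g\mathsf D_g\eta>0$ when $\zeta_g=1$. By compactness, choose $b_0>0$ such that
$$b_0\,\sigma_g\mathsf D_g\eta\ge|d^*_{g,0}|$$
for every $g$, whenever $\zeta_g=1$ and the earlier slopes lie in $[0,1]$.

*Step 2: matching the block biases.* I choose $\zeta_g$ and the column $m_{\cdot,g}$ by induction on $g$. Each column will satisfy $m_{u_g,g}=r_g>0$ and $m_{t,g}=-r_g$ for $t>u_g$. This gives Assumption 4 with $\bar M=1$.

Given the earlier choices, the term $B_s$ in (A.2) takes the same value for all $s\ge0$, namely
$$B(\zeta_g)=\beta+\sum_{k<g}\nu_kr_k.$$
This function is continuous, with $B(0)=0$ and $B(1)\ge|d^*_{g,0}|$. Choose $\zeta_g\in(0,1)$ such that $B(\zeta_g)=\sigma_g(d^*_{g,0}+y_g)/2$. Then $a>0$ by Proposition 2(a). Set
$$r_g=\frac{\sigma_g(d^*_{g,0}-y_g)}{2a}>0.$$
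By (A.2), the right side of (3) equals $d^*_{g,0}$ at $s=0$ and $y_g$ at every $s\ge1$.

The entries $m_{t,g}$ with $2\le t<u_g$ are unrestricted. Since $\lambda^g_g\ne0$, choose them so that the right side of (3) equals $d^*_{g,s}$ for $s<0$. Later choices do not affect cohort $g$, because $\lambda^g_k=0$ for $k>g$ and later hazards do not enter $\mathsf D_g$. Finally, define $V_1=0$ and $\nabla V_t=\sum_gm_{t,g}X_g$.

*Step 3: matching the observed distribution.* Draw $(\eta,X,V,K)$ from this model. Given these, draw $Y$ from its observed conditional law given $K$. Define $\tau_{g,s}$ by (5), with the post-treatment changes of each cohort $k$ set to $y_k$. Put $Y_t(\infty)=Y_t$ before adoption, and $Y_t(\infty)=Y_t-\tau_{K,t-u_K}$ from adoption onward.

The map in (5) from post-treatment changes to effects is triangular with nonzero diagonal, and hence one to one. So this $Y(\infty)$ has changes $y_g$ after treatment. Before treatment it has the observed changes.

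Let $R_t=Y_t(\infty)-t\,b(\eta)-V_t$. By Step 2, $\mathsf D_g\nabla R_t=0$ for all $g$ and $t$. Backward induction on $g$ shows that $\mathbb E[\nabla R_t\mid K]$ does not depend on $K$. Thus Assumption 3 holds. ∎

### A.6 Proof of Proposition 5

Use $\gamma$ from A.2 and $a,\nu_k,\beta$ from A.4. Let $j_k=u_g-u_k$.

(a) Summing (3) over the periods from $u_g-s+1$ to $u_g+s$ gives
$$\sigma_g(\Delta_{g,s}-\Delta_{g,-s})=2s\beta+\sum_{k<g}\nu_k\bigl[\gamma(|j_k-s|)-\gamma(j_k+s)\bigr].$$
This is nonnegative because $\gamma$ is nonincreasing.

(b) The lower bound is (4). By convexity of $\gamma$, we have $-m_{u_g+s,k}\le\gamma(s-1)-\gamma(s)$ for $k<g$ and $s\ge1$. With $\beta=0$, (A.2) and Proposition 2(c) give
$$\sigma_gd_{g,s}\le-\Bigl(a-\sum_{k<g}\nu_k\Bigr)\bigl[\gamma(s-1)-\gamma(s)\bigr]\le0 .$$
∎

### A.7 Proof of Proposition 6

Let $Y_t(\infty)=V_t$ be independent standard normal variables, with $\eta=0$ and $X_k=V_{u_k}$. Fix one index $v$. Let $h_v(z)=\mathbf 1\{z>\Phi^{-1}(1-w_v)\}$, and let $h_k=w_k$ be constant for $k\ne v$. This model has the required shares.

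The mean $\mathbb E[V_t\mid K=k]$ is zero unless $t=u_v$ and $k\ge v$. At $t=u_v$ it equals some $c>0$ for $k=v$, and it equals $-c\,p_v/\sum_{l>v}p_l$ for every $k>v$.

(a) Let $v>g$ be the largest finite index with $\omega_v/p_v\ne\omega_\infty/p_\infty$. The mean path of cohort $g$ is zero. The mean path of the comparison group is zero except at $u_v$, where it equals
$$c\,p_v\Bigl(\frac{\omega_v}{p_v}-\frac{\omega_\infty}{p_\infty}\Bigr)\ne0 .$$
Since $u_v>u_g$, this is a post-treatment period for cohort $g$.

(b) Take $v=1$, and let $J=\mathsf D_1V_{u_1}>0$. All groups other than the first share one mean path. The bias coefficients of cohorts $2,\dots,G$ are therefore zero, and those of cohort 1 equal $-J$ at every $s\ne0$. At $s\ne0$, the averaged path is $-J$ times the share of cohort 1 among the cohorts observed at $s$.

For $s<0$, this share is either $p_1/(p_1+\dots+p_G)$ or zero. The largest pre-treatment change is thus $Jp_1/(p_1+\dots+p_G)$. Between $s=T-u_2$ and $s=T-u_2+1$, the share moves from $p_1/(p_1+p_2)$ to one. The path then changes by $Jp_2/(p_1+p_2)$ in magnitude. The ratio of the two changes is the stated bound. ∎
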